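\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}[Theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\allowdisplaybreaks

\title{Stein's method of moments for multivariate distributions\\ truncated to an unknown domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's method of moments gives explicit, asymptotically normal estimators for the truncated multivariate normal distribution when the truncation domain is known and piecewise smooth. We remove both requirements. We first give an explicit estimator, computed from the sample alone, that is asymptotically normal for every domain with non-empty interior. On every open domain, however irregular, a second explicit estimator comes within a prescribed factor $1+\varepsilon$ of the Cram\'er--Rao bound for a known domain. A variant attains the bound outside a set of sample sizes whose logarithmic measure grows as slowly as desired. Both statements are sharp: no estimator achieves $\varepsilon=0$, and the exceptional set cannot be given finite logarithmic measure. For domains without interior we show that consistent estimation is possible, but at no universal rate. We also find the minimax rate under a fractional perimeter bound; for the ordinary perimeter in $\R^d$ it is $n^{-\min\{1/2,\,2/(d+2)\}}$.
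\end{abstract}

\section{Introduction}

A sample is truncated if observations outside some set $K$ are never recorded. Classical methods for such samples (see \cite{cohen}) mostly take $K$ as given. When $K$ is determined by a measuring device or by an undocumented selection rule, however, it may be neither known nor of a simple shape. It is then natural to ask how much is lost by not knowing it.

For the normal distribution, \cite{dgtz} gives a polynomial-time estimator that uses a membership oracle for $K$, and shows that no guarantee can hold uniformly over all unknown sets. Later work therefore restricts $K$. Sets of bounded Gaussian surface area or VC dimension are treated in \cite{ktz,lmz}, and half-spaces in \cite{lssw}. The closest recent work is \cite{vw}, where Stein identities yield the parametric rate if $\partial K$ lies in the zero set of a polynomial of known degree. Limit laws for an unknown interval on the line appear in \cite{bms}, while \cite{wl} replaces knowledge of $K$ by a sample from $\partial K$. Efficiency without a normalising constant has been studied for known supports in \cite{ebner,lkjc,ny}. In \cite{uktm} it is obtained from a kernel density estimate, under a smoothness condition on the density that excludes a jump at an unknown boundary.

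Our starting point is the work of Fischer, Gaunt and Swan \cite{fgs}. If $X$ has density $p_\theta$ on a piecewise smooth domain $K$, then the Stein identity
\begin{align}\label{stein}
\E\bigg[\frac{\mathrm{div}\big(f(X)p_\theta(X)\big)}{p_\theta(X)}\bigg]=0
\end{align}
holds for suitable vector fields $f$ that vanish on $\partial K$. They solve empirical versions of such identities for the mean and covariance of the truncated normal distribution. Under a non-degeneracy condition on the test functions, their Theorems 2.5 and 2.6 give strong consistency and asymptotic normality. The test functions require a description of $\partial K$, and the limiting covariance is in general not the Cram\'er--Rao bound.

We obtain the same two conclusions for every $K$ with non-empty interior, with no knowledge of $K$ and no non-degeneracy condition (Theorem \ref{thm:first}). Our main result, Theorem \ref{thm:main}, concerns the covariance. On every open $K$, an explicit estimator comes within a prescribed factor $1+\varepsilon$ of the Cram\'er--Rao bound of the model in which $K$ is known. A variant attains this bound outside a very thin set of sample sizes. No quantitative condition is placed on $\partial K$, which may even have positive volume. Theorem \ref{thm:imp} shows that no estimator can dispense with both the factor and the exceptional set. These results concern fixed $d$ and fixed $K$. They are consistent with the impossibility result of \cite{dgtz}, and they do not address the computational cost in high dimension.

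Several of our tools are borrowed. The selection of test functions resembles moment selection \cite{andrews} and the eventually correct tests of \cite{cover}. We correct a preliminary estimator from a small subsample by one linear step, as in \cite{bickel}. The correction rests on the reciprocal importance sampling identity \cite{gd} and treats the normalising constant as a parameter, as in \cite{uktm}. Our counterexamples are diagonal constructions in the tradition of \cite{devroye,rb}. The minimax analysis uses ideas from the estimation of quadratic functionals \cite{br} and the second moment method for mixtures \cite{is}.

Section \ref{sec:normal} constructs the estimators and proves the main result, and Section \ref{sec:limits} contains the impossibility results. In Section \ref{sec:rough} we estimate the parameters on domains that may have empty interior and determine the minimax rate. Section \ref{sec:products} carries the positive results over to products of independent distributions.

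The following notation is used throughout. We write $|A|$ for Lebesgue measure, $\mathrm{int}(A)$ for the interior, $B_r(x)$ for the open ball, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the order on symmetric matrices. A dyadic cube of level $j\ge0$ is a set $2^{-j}(k+[0,1)^d)$ with $k\in\mathbb{Z}^d$. Its \emph{neighbours} are the $3^d$ cubes of the same level whose closures meet its closure, the cube itself included. We put $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{i=1}^nf(X_i)$. The \emph{logarithmic measure} of $E\subset\mathbb{N}$ is $\sum_{n\in E}1/n$. Estimators are Borel functions of the sample, and positive constants $c,C$ may change from line to line.

\section{Multivariate normal distribution with unknown truncation domain}\label{sec:normal}

Let $T(x)\in\R^q$, $q=d(d+3)/2$, list the monomials $x_i$ and $x_ix_j$, $i\le j$. We parametrise $N(\mu,\Sigma)$ by the vector $\theta$ for which
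\[
\langle\theta,T(x)\rangle=\mu^\top\Sigma^{-1}x-\tfrac12x^\top\Sigma^{-1}x .
\]
The map $(\mu,\Sigma)\mapsto\theta$ is an explicit diffeomorphism onto an open set $\Theta\subset\R^q$. Our results thus transfer to $(\mu,\Sigma)$ by continuity and the delta method.

Let $K\subset\R^d$ be measurable with $|K|>0$, and put $Z=(1,T)$. The observations $X_1,X_2,\ldots$ are i.i.d.\ with law $P=P_{\theta_0,K}$ and density
\[
p=\varphi\one_K,\qquad \varphi(x)=\exp\langle\eta_0,Z(x)\rangle,\qquad \eta_0=(\gamma_0,\theta_0),
\]
where $e^{-\gamma_0}$ is the normalising constant. In this section we use only two properties of the model.
\begin{description}
\item[(Z1)] $Z$ is smooth, and $\{x:\langle v,Z(x)\rangle=0\}$ is a null set for every $v\ne0$.
\item[(Z2)] $\int\|Z\|^4\varphi\,dx<\infty$.
\end{description}
The matrices $J=P(ZZ^\top)$ and $I=I_K(\theta_0)=\Var[T(X_1)]$ are positive definite, and the lower right $q\times q$ block of $J^{-1}$ is $I^{-1}$. If $K$ is known, then $I$ is the Fisher information, and the maximum likelihood estimator $S_n$ has the efficient expansion
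\begin{align}\label{eff}
\sqrt n(S_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(X_i)+o_P(1),\qquad \psi=I^{-1}(T-PT).
\end{align}

We begin by finding, from the data, one cube on which \eqref{stein} can be used. Call a cube $Q$ \emph{full} if $|Q\setminus K|=0$.

\begin{Definition}[Balanced cube]
A dyadic cube $Q$ is balanced if $P(Q)>0$ and $P(R)/|R|\ge P(Q)/(2|Q|)$ for all dyadic $R\subset Q$. It is empirically balanced if $P_n(Q)>0$ and
\[
\frac{P_n(R)}{|R|}\ge\frac{P_n(Q)}{2|Q|}-n^{-1/8}\qquad\text{for all dyadic }R\subset Q\text{ with }|R|\ge n^{-1/4}.
\]
\end{Definition}

For $Q=\prod_i[a_i,a_i')$, let $\kappa_Q(x)=\prod_i(x_i-a_i)(a_i'-x_i)$. The test functions $\kappa_Q\nabla T_k$, $1\le k\le q$, lead to
\[
A_Q=\one_Q\,\kappa_Q\big(\langle\nabla T_k,\nabla T_l\rangle\big)_{k,l\le q},\qquad b_Q=\one_Q\big(\mathrm{div}(\kappa_Q\nabla T_k)\big)_{k\le q}.
\]
Fix an enumeration $Q_1,Q_2,\ldots$ of the dyadic cubes. With $Q$ the first empirically balanced cube among $Q_1,\ldots,Q_n$, set
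\[
\tilde\theta_n=-(P_nA_Q)^{-1}P_nb_Q,\qquad
\tilde\gamma_n=\log\frac{P_n(\one_Qe^{-\langle\tilde\theta_n,T\rangle})}{|Q|},\qquad
\tilde\eta_n=(\tilde\gamma_n,\tilde\theta_n).
\]
We put $\tilde\eta_n=0$ if these expressions are undefined. For a fixed $Q$, the estimator $\tilde\theta_n$ is weighted score matching \cite{lkw,yds} on $Q$.

\begin{Theorem}\label{thm:first}
Suppose that $K$ has non-empty interior. Then there is a first balanced cube $Q_*$, and it is full. Moreover, $\tilde\eta_n\to\eta_0$ almost surely, $\tilde\eta_n-\eta_0=O_P(n^{-1/2})$, and
\[
\sqrt n(\tilde\theta_n-\theta_0)\overset{D}{\longrightarrow}N\Big(0,\,(PA_{Q_*})^{-1}\,\Var\big[b_{Q_*}(X_1)+A_{Q_*}(X_1)\theta_0\big]\,(PA_{Q_*})^{-1}\Big).
\]
\end{Theorem}

\begin{proof}
All sufficiently small dyadic cubes containing a given interior point of $K$ are balanced, because $\varphi$ is positive and continuous. If $Q$ is balanced, the Lebesgue differentiation theorem gives $p\ge P(Q)/(2|Q|)>0$ almost everywhere on $Q$. Hence $Q$ is full.

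Fix a dyadic cube $Q$. It contains at most $2n^{1/4}$ dyadic cubes $R$ with $|R|\ge n^{-1/4}$. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $n$, each of them satisfies
\[
|P_n(R)-P(R)|/|R|\le n^{1/4}\sqrt{2\log n/n}=o(n^{-1/8}).
\]
So a balanced cube is eventually empirically balanced. An unbalanced cube either has probability zero or violates the defining inequality strictly for some fixed $R$, and so eventually fails the test. Thus the selected cube is eventually $Q_*$, almost surely, and we may argue with $Q=Q_*$ fixed.

Since $Q$ is full and $\kappa_Q=0$ on $\partial Q$, the $k$th coordinate of $P(b_Q+A_Q\theta_0)$ equals $\int_Q\mathrm{div}(\varphi\kappa_Q\nabla T_k)\,dx=0$. For $v\ne0$, (Z1) gives
\[
v^\top(PA_Q)v=\int_Q\kappa_Q\|\nabla\langle v,T\rangle\|^2\varphi\,dx>0 .
\]
The claims for $\tilde\theta_n$ now follow from $\tilde\theta_n-\theta_0=-(P_nA_Q)^{-1}P_n(b_Q+A_Q\theta_0)$, as $A_Q$ and $b_Q$ are bounded. Finally, the bounded function $\one_Qe^{-\langle\theta_0,T\rangle}$ has mean $e^{\gamma_0}|Q|$. Replacing $\theta_0$ by $\tilde\theta_n$ changes the logarithm of its sample mean by at most $\|\tilde\theta_n-\theta_0\|\sup_Q\|T\|$. This gives the claims for $\tilde\gamma_n$.
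\end{proof}

The estimator $\tilde\theta_n$ discards the observations outside one cube. To use them, we note that every cube $Q$ satisfies
\begin{align}\label{recip}
\frac1{|Q|}P\big(\one_Qe^{-\langle\eta_0,Z\rangle}\big)=1-\delta_Q,\qquad \delta_Q=\frac{|Q\setminus K|}{|Q|}.
\end{align}
This serves both to recognise full cubes and to give one estimating equation for each of them.

\begin{Remark}
For two full cubes $Q$ and $Q+y$, the difference of the identities \eqref{recip} is of the form \eqref{stein}, with
\[
f(x)=\frac{y}{|Q|\,\varphi(x)}\int_0^1\one_Q(x-ty)\,dt
\]
and the divergence taken in the weak sense. This $f$ need not vanish on $\partial K$. It suffices that $\mathrm{div}(f\varphi)$ vanishes outside $K$.

The distinction matters for efficiency. Suppose that $K$ consists of two bounded smooth pieces with disjoint closures. For a test function vanishing on $\partial K$, the integrand in \eqref{stein} has mean zero on each piece, and so does the influence function of any estimator in \cite{fgs}. This is false for $\psi$ as soon as $T$ has different conditional means on the two pieces.
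\end{Remark}

Fix a non-decreasing sequence of positive integers $j_n\to\infty$ with $j_n^2=o(\log n)$. It may grow arbitrarily slowly. Put
\[
t_n=\exp(j_n^2),\qquad m=\lceil n/t_n\rceil,\qquad \tau_n=t_n/\sqrt n .
\]
Then $t_n=n^{o(1)}$, and $e^{Cj_n}=t_n^{o(1)}$ for every constant $C$. We write $\tilde\eta=\tilde\eta_m$ for the estimator computed from $X_1,\ldots,X_m$, and $P_n'$ for the empirical measure of $X_{m+1},\ldots,X_n$.

Let $\cD_j$ consist of the dyadic cubes $Q\subset[-j,j]^d$ of level $j$ such that
\[
\|Z(x)\|\le j\quad\text{and}\quad\|Z(x)-Z(y)\|\le1/j\qquad\text{for all }x,y\in Q.
\]
There are at most $(2j2^j)^d\le4^{dj}$ of them. For $Q\in\cD_j$ define
\[
z_Q=\frac1{|Q|}\int_QZ\,dx,\qquad w_Q=|Q|e^{\langle\tilde\eta,z_Q\rangle},\qquad
\tilde\rho_Q=\frac{P_m(\one_Qe^{-\langle\tilde\eta,Z\rangle})}{|Q|},\qquad
\hat\rho_Q=\frac{P_n'(\one_Qe^{-\langle\tilde\eta,Z\rangle})}{|Q|}.
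\]
The vectors $z_Q$ are averages of monomials over cubes, so they are explicit. Let $\hat\cQ_j$ be the set of cubes all of whose neighbours $R$ belong to $\cD_j$ and satisfy $\tilde\rho_R\ge1-\tau_n$. Put
\[
\tilde J_j=\sum_{Q\in\hat\cQ_j}w_Qz_Qz_Q^\top,\qquad
\tilde\lambda_j=e^{-\|\tilde\eta\|/j}\,\lambda_{\min}\big(\hat J^{-1/2}\tilde J_j\hat J^{-1/2}\big),\qquad \hat J=P_m(ZZ^\top),
\]
with $\tilde\lambda_j=0$ if $\hat J$ is singular.

The level depends on a tolerance $\varepsilon\ge0$. If $\varepsilon=0$, take $\hat\jmath=j_n$. If $\varepsilon>0$, let $\hat\jmath$ be the first $j\le j_n$ with $\tilde\lambda_j\ge(1+\varepsilon)^{-1}-m^{-1/4}$, or $j_n$ if there is none. One weighted least squares step for the equations \eqref{recip} gives
\begin{align}\label{step}
\check\eta=\tilde\eta+\tilde J_{\hat\jmath}^{-1}\sum_{Q\in\hat\cQ_{\hat\jmath}}w_Qz_Q(\hat\rho_Q-1).
\end{align}
We retain $\check\eta$ if it is defined and $\|\check\eta-\tilde\eta\|\le\tau_n$, and we retain $\tilde\eta$ otherwise. The last $q$ coordinates of the retained vector form our estimator $\hat\theta_n^{\varepsilon}$. It involves neither $K$ nor numerical integration or optimisation.

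\begin{Assumption}\label{ass:open}
$|K|>0$ and $|K\setminus\mathrm{int}(K)|=0$.
\end{Assumption}

This holds for every non-empty open set, and for every set of positive measure whose boundary is null. We also say that $K$ has a \emph{thick complement} if there are $c,\beta>0$ such that $|B_r(x)\setminus K|\ge cr^\beta$ for all $x\notin K$ and $0<r\le1$. Convex sets and bounded Lipschitz domains are examples.

\begin{Theorem}\label{thm:main}
Let $\theta_0\in\Theta$.
\begin{description}
\item[(a)] If $K$ has non-empty interior, then for every $\varepsilon\ge0$ the estimator $\hat\theta_n^\varepsilon$ is strongly consistent and $\hat\theta_n^\varepsilon-\theta_0=O_P(t_n/\sqrt n)$.
\item[(b)] Under Assumption \ref{ass:open}, for every $\varepsilon>0$,
\[
\sqrt n(\hat\theta_n^\varepsilon-\theta_0)\overset{D}{\longrightarrow}N(0,V)\qquad\text{with}\qquad V\preceq(1+\varepsilon)I^{-1}.
\]
\item[(c)] Under Assumption \ref{ass:open}, the estimator $\hat\theta_n^0$ has the efficient expansion \eqref{eff} as $n\to\infty$ outside a set $E_K\subset\mathbb{N}$. This set does not depend on $\theta_0$, and
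\begin{align}\label{thin}
\sum_{n\in E_K,\ n\le N}\frac1n\le7j_N^3\,4^{dj_N}\qquad\text{for all }N.
\end{align}
If $K$ also has a thick complement, then $E_K$ is finite.
\end{description}
\end{Theorem}

Given any $a_N\to\infty$, we can choose $(j_n)$ so that both $t_N$ and the right-hand side of \eqref{thin} are eventually at most $a_N$. In particular, $E_K$ can be made to have logarithmic density zero for all $K$ at once.

\begin{proof}
Put $\Delta=\eta_0-\tilde\eta$. By Theorem \ref{thm:first}, $\Delta\to0$ almost surely and $\Delta=O_P(m^{-1/2})$. As $\tau_n\sqrt m\ge\sqrt{t_n}$, we have $\Delta=o_P(\tau_n)$. The retained vector lies within $\tau_n$ of $\tilde\eta$, which proves (a). Also, whenever $\check\eta-\eta_0=O_P(n^{-1/2})$, the vector $\check\eta$ is retained with probability tending to one. It therefore suffices to study $\check\eta$.

\emph{Step 1: the selected cubes.} For $u\ge0$, let $\cQ_j(u)$ be the set of cubes all of whose neighbours $R$ belong to $\cD_j$ and satisfy $\delta_R\le u$. For $Q\in\cD_j$, the function $|Q|^{-1}\one_Qe^{-\langle\eta_0,Z\rangle}$ has mean $1-\delta_Q$ and variance at most $2^{dj}e^{j\|\eta_0\|}$. Replacing $\eta_0$ by $\tilde\eta$ multiplies it by a factor between $e^{-j\|\Delta\|}$ and $e^{j\|\Delta\|}$. Chebyshev's inequality and a union bound give
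\[
\max_{j\le j_n}\ \max_{Q\in\cD_j}|\tilde\rho_Q-(1-\delta_Q)|=O_P(e^{Cj_n}m^{-1/2})=o_P(\tau_n).
\]
Consequently, the event
\[
\Omega_n=\big\{\|\Delta\|\le\tau_n,\ \text{ and }\ \cQ_j(0)\subset\hat\cQ_j\subset\cQ_j(2\tau_n)\text{ for all }j\le j_n\big\}
\]
has probability tending to one. It is determined by $X_1,\ldots,X_m$, as are $\hat\jmath$, $\tilde J_j$ and the functions
\[
\tilde g_j(x)=\sum_{Q\in\hat\cQ_j}\one_Q(x)\,z_Q\exp\langle\tilde\eta,z_Q-Z(x)\rangle .
\]
From now on we work on $\Omega_n$, with $n$ so large that $j_n\tau_n\le1$.

\emph{Step 2: an exact expansion.} Let $j=\hat\jmath$, with sums running over $\hat\cQ_j$. We have $\sum w_Qz_Q\hat\rho_Q=P_n'\tilde g_j$ and
\[
P\tilde g_j=\sum w_Qz_Q\,\frac1{|Q|}\int_{Q\cap K}e^{\langle\Delta,Z\rangle}dx=\sum w_Qz_Q\big(1+\langle z_Q,\Delta\rangle+r_Q\big).
\]
Since $|e^u-1-u|\le u^2$ and $e^u\le3$ for $|u|\le1$, the remainders satisfy $|r_Q|\le j^2\|\Delta\|^2+3\delta_Q$. If $\tilde J_j$ is invertible, substitution into \eqref{step} cancels the terms linear in $\Delta$ and leaves
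\begin{align}\label{expand}
\check\eta-\eta_0=\tilde J_j^{-1}\Big((P_n'-P)\tilde g_j+\sum w_Qz_Qr_Q\Big).
\end{align}
As $\|z_Q\|\ge1$, the last sum has norm at most $\mathrm{tr}(\tilde J_j)\max_Q|r_Q|$.

\emph{Step 3: fine levels.} Let $j=j_n$, and let $W$ be the union of the cubes in $\hat\cQ_j$. For $x\in Q\in\cD_j$,
\[
\|z_Q-Z(x)\|\le\frac1j,\qquad |\langle\tilde\eta,z_Q\rangle-\langle\eta_0,Z(x)\rangle|\le j\tau_n+\frac{\|\eta_0\|}j .
\]
Both bounds tend to zero. Using $\|Z\|\ge1$ and (Z2), we find, uniformly on $\Omega_n$,
\[
\tilde J_j=\int_WZZ^\top\varphi\,dx+o(1),\qquad \|\tilde g_j-Z\one_W\|\le o(1)\|Z\| .
\]
Because $Z$ is locally Lipschitz, each point of $\mathrm{int}(K)$ lies in a cube of $\cQ_j(0)$ for all large $j$. Assumption \ref{ass:open} and dominated convergence therefore give $\int_{K\setminus W}\|Z\|^2\varphi\,dx\to0$. On the other hand,
\[
\int_{W\setminus K}\|Z\|^2\varphi\,dx\le2\tau_n(2j)^d\,j^2e^{j\|\eta_0\|}\to0 .
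\]
Hence, uniformly on $\Omega_n$,
\begin{align}\label{fine}
\tilde J_{j_n}\to J,\qquad P\|\tilde g_{j_n}-Z\|^2\to0 .
\end{align}
Let $J_j$ and $g_j$ be defined like $\tilde J_j$ and $\tilde g_j$, but with $\eta_0$ and $\cQ_j(0)$ in place of $\tilde\eta$ and $\hat\cQ_j$. The same argument shows that $J_j\to J$ as $j\to\infty$.

\emph{Step 4: proof of (c).} Define
\[
E_K=\big\{n:\ \delta_Q>1/(t_n\sqrt n)\text{ for some }Q\in\cQ_{j_n}(2\tau_n)\big\}.
\]
Along $n\notin E_K$ we have
\[
\max_Q|r_Q|\le O_P(j_n^2t_n/n)+3/(t_n\sqrt n)=o_P(n^{-1/2}).
\]
By \eqref{fine} and Chebyshev's inequality, conditionally on $X_1,\ldots,X_m$, we have $(P_n'-P)(\tilde g_{j_n}-Z)=o_P(n^{-1/2})$. Also $(P_n'-P_n)Z=o_P(n^{-1/2})$, since $m/n\to0$. Thus \eqref{expand} becomes
\[
\check\eta-\eta_0=J^{-1}(P_n-P)Z+o_P(n^{-1/2}).
\]
The first coordinate of $(P_n-P)Z$ is zero, so the last $q$ coordinates of this relation are \eqref{eff}.

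Now let $n\in E_K$ with $n\le N$. Then some $Q\in\bigcup_{j\le j_N}\cD_j$ with $\delta_Q>0$ satisfies $1/(t_n\sqrt n)<\delta_Q\le2t_n/\sqrt n$, and hence
\[
t_N^{-2}\delta_Q^{-2}<n\le4t_N^2\delta_Q^{-2}.
\]
The integers in this interval have logarithmic measure at most $1+\log(4t_N^4)\le7j_N^2$, whatever the value of $\delta_Q$. There are at most $j_N4^{dj_N}$ such cubes, which proves \eqref{thin}.

Suppose that $K$ has a thick complement and that $Q\in\cQ_{j_n}(2\tau_n)$ contains a point $x\notin K$. The neighbours of $Q$ cover the ball of radius $2^{-j_n}$ about $x$, so $c\,2^{-\beta j_n}\le2\cdot3^d\tau_n$. This fails for large $n$. Hence $E_K$ is finite.

\emph{Step 5: proof of (b).} Put $\lambda_j=e^{-\|\eta_0\|/j}\lambda_{\min}(J^{-1/2}J_jJ^{-1/2})$. By Step 3, $\lambda_j\to1$, so there is a first $j_*$ with $\lambda_{j_*}\ge(1+\varepsilon)^{-1}$. Each $\cD_j$ is finite, so for large $n$ we have $\hat\cQ_j=\cQ_j(0)$ for all $j\le j_*$ on $\Omega_n$. Moreover, $\hat J-J=O_P(m^{-1/2})$ by (Z2). Local Lipschitz continuity then gives $\tilde\lambda_j-\lambda_j=O_P(m^{-1/2})$ for $j\le j_*$. It follows that $\hat\jmath=j_*$ with probability tending to one.

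Write $j=j_*$. The matrix $J_j$ is invertible because $\lambda_j>0$. In \eqref{expand} we now have $\delta_Q=0$, so $r_Q=O_P(1/m)=o_P(n^{-1/2})$. In addition, $\tilde J_j\to J_j$ and $\sup_x\|\tilde g_j(x)-g_j(x)\|\to0$. Conditioning as in Step 4, we obtain
\[
\sqrt n(\check\eta-\eta_0)\overset{D}{\longrightarrow}N\big(0,\,J_j^{-1}\Var[g_j(X_1)]J_j^{-1}\big).
\]
Finally,
\[
\Var[g_j(X_1)]\preceq P(g_jg_j^\top)=\sum_{Q\in\cQ_j(0)}z_Qz_Q^\top e^{\langle\eta_0,z_Q\rangle}\int_Qe^{\langle\eta_0,z_Q-Z\rangle}dx\preceq e^{\|\eta_0\|/j}J_j .
\]
The limiting covariance is therefore at most $e^{\|\eta_0\|/j}J_j^{-1}\preceq\lambda_j^{-1}J^{-1}\preceq(1+\varepsilon)J^{-1}$. Taking lower right blocks proves (b).
\end{proof}

\section{Limits of adaptation to the truncation domain}\label{sec:limits}

We now show that the losses in Theorem \ref{thm:main} are unavoidable. The reason is that a fine pattern of holes can imitate a reduction of the density. We use this in the following form. Let $K_\nu$ be uniformly bounded sets whose indicators converge weak$^*$ in $L^\infty$ to a non-zero function $w$. Let $P'$ have density proportional to $we^{\langle\theta,T\rangle}$. Then
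\begin{align}\label{weak}
P_{\theta,K_\nu}^n(G)\longrightarrow(P')^n(G)\quad\text{as }\nu\to\infty,\qquad\text{for every fixed $n$ and Borel set $G\subset\R^{dn}$.}
\end{align}
Indeed, the normalising constants converge. The $n$-fold tensor powers of the indicators also converge weak$^*$, since they are bounded and product functions span a dense subspace of $L^1$.

Let $B=B_1(0)$. Denote by $\mathcal{S}$ the countable family of domains obtained from $B$ by removing finitely many disjoint closed balls, contained in $B$, with rational centres and radii. These are bounded smooth domains. Call a set \emph{almost smooth} if it is bounded and open and its boundary is smooth except at one point.

\begin{Theorem}\label{thm:imp}
Let $(S_n)$ be any sequence of estimators, not depending on $K$.
\begin{description}
\item[(a)] Suppose that $\sqrt n(S_n-\theta)$ converges in law to $N(0,I_K(\theta)^{-1})$ under $P_{\theta,K}$, for all $\theta\in\Theta$ and $K\in\mathcal{S}$. Then, for almost every $\theta_0$, there is an almost smooth domain on which $\sqrt n\|S_n-\theta_0\|\to\infty$ in probability along a subsequence.
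\item[(b)] Fix $\theta_0$. Suppose that for every $K\in\mathcal{S}$ the expansion \eqref{eff} holds outside a set of sample sizes of finite logarithmic measure. Then there is an almost smooth domain on which $\sqrt n\|S_n-\theta_0\|\to\infty$ in probability along a set of infinite logarithmic measure.
\end{description}
\end{Theorem}

\begin{proof}
Assume first that $\theta_0$ has the following property:
\begin{align}\label{prop}
\text{for each $K\in\mathcal{S}$, the expansion \eqref{eff} holds along an infinite set $N_K\subset\mathbb{N}$.}
\end{align}
Write $P_K=P_{\theta_0,K}$ and $G_{n,k}=\{\sqrt n\|S_n-\theta_0\|\le k\}$. Choose open balls $U_1,U_2,\ldots\subset B_{1/2}(0)\setminus\{0\}$ with disjoint closures that shrink to the origin. Start from $K_0=B$ and $F_0=\{1\}$. We construct domains $K_k\in\mathcal{S}$, each obtained from $K_{k-1}$ by removing balls inside $U_k$, and non-empty finite sets $F_k\subset\mathbb{N}$ with $\min F_k>\max F_{k-1}$, such that
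\begin{align}\label{induct}
P_{K_k}^n(G_{n,k})<\frac1k\quad(n\in F_k),\qquad P_B(K_{k-1}\setminus K_k)<\frac{2^{-k}}{\max F_{k-1}} .
\end{align}

Let $P$, $\psi$ and $I$ refer to $K_{k-1}$, which contains $U_k$. By (Z1), $\psi$ does not vanish almost everywhere on $U_k$. So there is a dyadic cube $R\subset U_k$ with $y=P(\psi\one_R)\ne0$. Choose $M$ so large that
\[
M\|y\|>k+1\qquad\text{and}\qquad\frac{2\,\mathrm{tr}(I^{-1})}{(M\|y\|-k-1)^2}\le\frac1{2k}.
\]
For large $\ell\in N_{K_{k-1}}$, put $F=N_{K_{k-1}}\cap[\ell,2\ell]$. Choose a rational $r<1/2$ such that $u=|B_r(0)|$ lies in $[M/\sqrt\ell,2M/\sqrt\ell]$. We may assume that $u\le1/2$. Define $P'$ by
\[
\frac{dP'}{dP}=\frac{1-u\one_R}{1-uP(R)} .
\]
The square of this ratio has $P$-mean at most $1+u^2$. By the Cauchy--Schwarz inequality,
\[
(P')^n(G)\le e^{4M^2}P^n(G)^{1/2}\qquad\text{for all events $G$ and all $n\le2\ell$.}
\]
Thus the remainder in \eqref{eff} has norm at most one with $(P')^n$-probability tending to one as $\ell\to\infty$, uniformly in $n\in F$.

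Under $(P')^n$, the vector $n^{-1/2}\sum_i\psi(X_i)$ has mean $-\sqrt n\,uy/(1-uP(R))$. For $n\in F$ this mean has norm at least $M\|y\|$, and the trace of the covariance is at most $2\,\mathrm{tr}(I^{-1})$. By Chebyshev's inequality, we can fix $\ell>\max F_{k-1}$ so large that $(P')^n(G_{n,k})<1/k$ for all $n\in F$, and also $u<2^{-k}/\max F_{k-1}$. Set $F_k=F$.

Divide $R$ into $\nu^d$ congruent cubes. From each, remove the concentric closed ball whose radius is $r$ times its side length. The resulting domains belong to $\mathcal{S}$, and their indicators converge weak$^*$ to $\one_{K_{k-1}}(1-u\one_R)$ as $\nu\to\infty$. Since $F_k$ is finite, \eqref{weak} shows that a large $\nu$ gives a domain $K_k$ satisfying \eqref{induct}.

The set $K_\infty=\bigcap_kK_k\setminus\{0\}$ is almost smooth. With $c=P_B(B\setminus B_{1/2}(0))$, the total variation distance between $P_{K_k}$ and $P_{K_\infty}$ equals
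\[
P_{K_k}(K_k\setminus K_\infty)\le\frac{2^{-k}}{c\max F_k}.
\]
Therefore $P_{K_\infty}^n(G_{n,k})\le1/k+2^{-k}/c$ for $n\in F_k$. That is, $\sqrt n\|S_n-\theta_0\|\to\infty$ in probability along $\bigcup_kF_k$.

In case (b), property \eqref{prop} holds with $\mathbb{N}\setminus N_K$ of finite logarithmic measure. Since $\sum_{n=\ell}^{2\ell}1/n\ge\log2$, a large enough $\ell$ makes the logarithmic measure of each $F_k$ at least $1/2$. This proves (b).

For (a), it remains to verify \eqref{prop} for almost every $\theta_0$. We use \cite[Lemma 8.10]{vdv}, which applies to any measurably parametrised model: if $\sqrt n(S_n-\theta)$ has a limit law $L_\theta$ for every $\theta$, then there is a subsequence along which, for almost every $(\theta,h)$, the law of $\sqrt n(S_n-\theta-h/\sqrt n)$ under $\theta+h/\sqrt n$ tends to $L_\theta$. As $\mathcal{S}$ is countable, almost every $\theta_0$ has this property for every $K\in\mathcal{S}$ and almost every $h$, with a subsequence depending on $K$.

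Fix such a $\theta_0$ and a $K\in\mathcal{S}$. By tightness, along a further subsequence,
\[
\big(\sqrt n(S_n-\theta_0),\ \sqrt n(P_n-P)T\big)\overset{D}{\longrightarrow}(\xi,Y),\qquad \xi\sim N(0,I^{-1}),\quad Y\sim N(0,I).
\]
The log-likelihood ratio of $\theta_0+h/\sqrt n$ to $\theta_0$ is $\langle h,\sqrt n(P_n-P)T\rangle-h^\top Ih/2+o(1)$. By Le Cam's third lemma \cite[Theorem 6.6]{vdv}, the limit law of $\sqrt n(S_n-\theta_0)$ under $\theta_0+h/\sqrt n$ is the law of $\xi$ weighted by $\exp(\langle h,Y\rangle-h^\top Ih/2)$. For almost every $h$ this law is $N(h,I^{-1})$, so
\[
\E\big[\xi\exp\big(\langle h,Y\rangle-h^\top Ih/2\big)\big]=h .
\]
By continuity, this holds for all $h$. Differentiating at $h=0$ gives $\E[\xi Y^\top]=\Id$, whence $\E\|\xi-I^{-1}Y\|^2=0$. Thus \eqref{eff} holds along the subsequence.
\end{proof}

Part (a) rules out $\varepsilon=0$ in Theorem \ref{thm:main}(b). Part (b) shows that the right-hand side of \eqref{thin} cannot be replaced by a finite constant, even one depending on $K$. Applied to $\hat\theta_n^0$, it also shows that the factor $t_n$ in Theorem \ref{thm:main}(a) cannot be dropped.

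The next result shows that the hypothesis of Theorem \ref{thm:first} cannot be omitted. Let $e\in\R^q$ be the coordinate vector with $\langle e,T(x)\rangle=x_1$, and note that $\Theta+\R e=\Theta$.

\begin{Theorem}\label{thm:slow}
For every sequence of estimators $(S_n)$ and every positive sequence $a_n\to0$, there are $\theta_0\in\Theta$ and a compact set $K$ with $|K|>0$ such that $S_n-\theta_0$ is not $O_P(a_n)$ under $P_{\theta_0,K}$.
\end{Theorem}

\begin{proof}
We may assume that $S_n$ is consistent for every parameter and every compact set of positive measure. Start from $K_0=[0,1]^d$, $n_0=1$ and any $\theta^{(0)}\in\Theta$. At stage $k$, put $\alpha_k=8^{-k}/n_{k-1}$ and $\theta^{(k)}=\theta^{(k-1)}+\alpha_ke$. Choose $n_k>n_{k-1}$ such that $ka_{n_k}<\alpha_k/2$ and the event
\[
G_k=\{\|S_{n_k}-\theta^{(k-1)}\|<\alpha_k/2\}
\]
has probability greater than $1-1/k$ under $(\theta^{(k-1)},K_{k-1})$.

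As $\nu\to\infty$, the indicators of the compact sets
\[
\{x\in K_{k-1}:\mathrm{dist}(\nu x_1,\mathbb{Z})\le e^{-\alpha_kx_1}/2\}
\]
converge weak$^*$ to $\one_{K_{k-1}}e^{-\alpha_kx_1}$. At the parameter $\theta^{(k)}$, the corresponding law $P'$ in \eqref{weak} is exactly $P_{\theta^{(k-1)},K_{k-1}}$. So one of these sets, which we call $K_k$, satisfies $|K_{k-1}\setminus K_k|\le2\alpha_k$ and gives $G_k$ probability greater than $1-1/k$ under $(\theta^{(k)},K_k)$.

Let $\theta_0=\lim_k\theta^{(k)}$ and $K=\bigcap_kK_k$. All the sets involved have measure at least $5/7$, and the parameters are bounded. Hence the total variation distance between $P_{\theta_0,K}$ and $P_{\theta^{(k)},K_k}$ is at most $C\sum_{i>k}\alpha_i\le C8^{-k}/n_k$. It follows that $P_{\theta_0,K}^{n_k}(G_k)\to1$. Since $\|\theta_0-\theta^{(k-1)}\|\ge\alpha_k$, we have $\|S_{n_k}-\theta_0\|>ka_{n_k}$ on $G_k$.
\end{proof}

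\section{Truncation domains that may have empty interior}\label{sec:rough}

If $K$ has empty interior, there may be no full cube. The relation $p^2=\varphi p$ holds for every measurable $K$, however, and its left-hand side can be estimated from close pairs of observations.

We use the observations in a window $U$, which for simplicity we take to be $[0,1)^d$, and put $K'=K\cap U$. Partition $U$ into cubes of side $h$, where $1/h\in\mathbb{N}$, and write $x\sim y$ if $x$ and $y$ lie in the same cube. Sums over $Q$ now run over this partition, with $z_Q$ and $\delta_Q$ as before. Consider the convex function
\[
H_n(\eta)=\frac1{n(n-1)h^d}\sum_{i\ne l}\one\{X_i\sim X_l\}\,e^{-\langle\eta,Z(X_i)\rangle}+\sum_QP_n(Q)\langle\eta,z_Q\rangle .
\]
Let $\bar\theta_n$ consist of the last $q$ coordinates of its minimiser, with $\bar\theta_n=0$ if there is no unique minimiser. The criterion is related to the density-ratio matching of \cite{uktm}, but it will be used with cubes so small that most of them contain no observation.

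The bias is governed by
\begin{align}\label{rough}
D_K(h)=\sum_Q|Q|\,\delta_Q(1-\delta_Q)\le h^{-d}\int_{[-h,h]^d}|K'\triangle(K'+y)|\,dy .
\end{align}
The inequality holds because $h^dD_K(h)$ is the measure of the set of pairs $x\sim x'$ with $x\in K$ and $x'\notin K$.

\begin{Theorem}\label{thm:pairs}
Let $\Theta_0\subset\Theta$ be compact and $v>0$. There is a constant $C$ with the following property. Let $\theta_0\in\Theta_0$, let $K$ be measurable with $|K'|\ge v$, let $n\ge2$, and put
\[
\omega=D_K(h)+n^{-1/2}+(n^2h^d)^{-1/2}.
\]
If $u\ge1$ and $Cu\omega\le1$, then $\|\bar\theta_n-\theta_0\|\le Cu\omega$ with probability at least $1-u^{-2}$.
\end{Theorem}

\begin{proof}
All constants depend only on $\Theta_0$, $v$ and $d$. The normalising constant is bounded above and below, so $c\le\varphi\le C$ on $U$. Hence
\[
c|Q|(1-\delta_Q)\le P(Q)\le C|Q|(1-\delta_Q).
\]
For a function $f$ with $|f|\le1$ on $U$, put
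\[
\mathbb{U}_nf=\frac1{n(n-1)h^d}\sum_{i\ne l}\one\{X_i\sim X_l\}\frac{f(X_i)}{\varphi(X_i)},\qquad\text{so that}\qquad
\E[\mathbb{U}_nf]=\sum_Q\frac{P(Q)}{|Q|}\int_{Q\cap K}f\,dx .
\]
The kernel of this $U$-statistic has second moment at most $Ch^{-d}$. Its conditional mean given either argument is bounded by $C$. Therefore $\Var[\mathbb{U}_nf]\le C(n^{-1}+n^{-2}h^{-d})$.

The gradient $\nabla H_n(\eta_0)=\sum_QP_n(Q)z_Q-\mathbb{U}_nZ$ has mean
\[
\sum_Q\frac{P(Q)}{|Q|}\int_{Q\setminus K}Z\,dx,
\]
whose norm is at most $CD_K(h)$. The Hessian $\nabla^2H_n(\eta_0)=\mathbb{U}_n(ZZ^\top)$ satisfies
\[
\E[\nabla^2H_n(\eta_0)]\succeq c\sum_Q(1-\delta_Q)\int_{Q\cap K}ZZ^\top dx\succeq c\int_{K'}ZZ^\top dx-CD_K(h)\,\Id .
\]
By (Z1) and compactness of the unit sphere, there is $a>0$ such that $|\{x\in U:|\langle y,Z(x)\rangle|\le a\}|\le v/2$ for all unit vectors $y$. Thus $\int_{K'}ZZ^\top dx\succeq(a^2v/2)\Id$.

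By Chebyshev's inequality, with probability at least $1-u^{-2}$,
\[
\|\nabla H_n(\eta_0)\|\le C_1u\omega\qquad\text{and}\qquad\nabla^2H_n(\eta_0)\succeq(c_1-C_1u\omega)\Id .
\]
For $\|\eta-\eta_0\|\le1$ we have $\nabla^2H_n(\eta)\succeq e^{-\sup_U\|Z\|}\nabla^2H_n(\eta_0)$. If $u\omega$ is small enough, it follows that $\nabla^2H_n\succeq c_2\Id$ on this ball. Then $H_n>H_n(\eta_0)$ on the sphere of radius $3C_1u\omega/c_2\le1$ about $\eta_0$. By convexity, $H_n$ has a unique minimiser, and it lies inside that sphere.
\end{proof}

\begin{Remark}
Translation is continuous in $L^1$, so \eqref{rough} gives $D_K(h)\to0$ as $h\to0$ for every measurable $K$. Take $1/h=\lceil n^{1/d}\rceil$, and let $U$ be a dyadic cube of level $0$ containing the most observations. Almost surely, $U$ is eventually one of the finitely many such cubes of maximal probability, and Theorem \ref{thm:pairs} applies to each of them. We thus obtain a single estimator that is consistent in probability for \emph{every} measurable $K$ with $|K|>0$. By Theorem \ref{thm:slow}, no rate can be attached to this statement.
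\end{Remark}

For $0<s\le1$, let $\mathcal{K}_s(v,L)$ be the class of measurable sets $K$ such that
\[
|K'|\ge v\qquad\text{and}\qquad|K'\triangle(K'+y)|\le L\|y\|^s\quad\text{for all }y\in\R^d.
\]
For $s=1$ this is, up to a constant depending on $d$, a bound on the perimeter of $K'$. It is the counterpart in fixed dimension of the surface area condition of \cite{ktz,lmz}.

\begin{Theorem}\label{thm:minimax}
Let $0<v<1$ and $L>2\sqrt d$, and let $\Theta_0\subset\Theta$ be compact with non-empty interior. Put
\[
r_n=n^{-\min\{1/2,\ 2s/(2s+d)\}} .
\]
With $1/h=\lceil n^{2/(2s+d)}\rceil$, we have $\bar\theta_n-\theta_0=O_P(r_n)$ uniformly over $\theta_0\in\Theta_0$ and $K\in\mathcal{K}_s(v,L)$. Conversely, there is $c>0$ such that, for all large $n$ and every estimator $S_n$,
\[
\sup_{\theta\in\Theta_0,\ K\in\mathcal{K}_s(v,L)}P_{\theta,K}^n\big(\|S_n-\theta\|\ge cr_n\big)\ge\frac14 .
\]
\end{Theorem}

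\begin{proof}
By \eqref{rough}, $D_K(h)\le CLh^s$, so the upper bound follows from Theorem \ref{thm:pairs}.

For the lower bound, note that a box $A$ with sides at most $\ell$ satisfies
\begin{align}\label{box}
|A\triangle(A+y)|\le2\sqrt d\,\ell^d\min\{1,\|y\|/\ell\}\le2\sqrt d\,\ell^{d-s}\|y\|^s .
\end{align}
In particular, $U\in\mathcal{K}_s(v,L)$. Fix $\theta_0$ in the interior of $\Theta_0$, and let $p_0$ be the density of $P_{\theta_0,U}$. We denote by $a>0$ a small constant.

If $d\le2s$, then $r_n=n^{-1/2}$. With $K=U$, the $n$-fold laws at $\theta_0$ and $\theta_0+ae/\sqrt n$ have $\chi^2$-divergence $O(a^2)$. The usual two-point argument then gives the claim.

Suppose that $d>2s$, and take $h$ as in the statement. Then $nh^d\to0$ and $n^2h^{d+2s}\le1$. Put $\alpha=ah^s$, $\theta_1=\theta_0+\alpha e$ and $w(x)=e^{-\alpha x_1}$. With independent variables $\xi_Q$, uniform on $[0,1]$, define the random domain
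\[
K=\bigcup_Q\{x\in Q:w(x)\ge\xi_Q\}.
\]
A point $x\in U$ belongs to $K$ with probability exactly $w(x)$. Each $Q\setminus K$ is a box, and it is non-empty with probability at most $\alpha$. By Markov's inequality, with probability at least $19/20$ there are at most $20\alpha h^{-d}$ non-empty boxes. On this event, \eqref{box} gives
\[
|K|\ge1-20\alpha,\qquad|K\triangle(K+y)|\le2\sqrt d\,(1+20a)\|y\|^s .
\]
So $K\in\mathcal{K}_s(v,L)$ on this event, if $a$ is small and $n$ is large.

Let $\Pi_0$ and $\Pi_K$ be the laws of Poisson processes on $U$ with intensities $2np_0$ and $2np_0\one_K/w$. Given their number, the points under $\Pi_K$ are i.i.d.\ with law $P_{\theta_1,K}$. Let $\Pi_1=\E[\Pi_K]$ be the mixture, and let $K^*$ be an independent copy of $K$. The exponential formula for Poisson processes and the independence of the $\xi_Q$ give
\[
1+\chi^2(\Pi_1,\Pi_0)=\prod_Q\E[e^{2nY_Q}],\qquad Y_Q=\int_Q\Big(\frac{\one_K}w-1\Big)\Big(\frac{\one_{K^*}}w-1\Big)p_0\,dx .
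\]
Here $\E[Y_Q]=0$ and $|Y_Q|\le Ch^d$. Since $\E[(\one_K(x)/w(x)-1)^2]=1/w(x)-1\le2\alpha$, the Cauchy--Schwarz inequality gives $\E[Y_Q^2]\le C\alpha^2h^{2d}$. For large $n$ we have $2n|Y_Q|\le1$, so $\E[e^{2nY_Q}]\le1+4n^2\E[Y_Q^2]$. Consequently,
\[
1+\chi^2(\Pi_1,\Pi_0)\le\exp(Cn^2\alpha^2h^d)\le\exp(Ca^2).
\]
We fix $a$ so small that $\Pi_0$ and $\Pi_1$ are within $1/10$ in total variation.

Under $\Pi_0$, and under $\Pi_K$ whenever $|K|\ge1-20\alpha$, the total intensity is at least $3n/2$ for large $n$. There are then at least $n$ points with probability tending to one, uniformly in $K$. Apply $S_n$ to $n$ of the points, chosen at random, and reject $\Pi_0$ if $\|S_n-\theta_0\|\ge\alpha/2$.

Suppose that $P_{\theta,K}^n(\|S_n-\theta\|\ge\alpha/2)<1/4$ throughout the class. Then the two error probabilities of this test sum to at most $1/4+1/4+1/20+o(1)$. The total variation bound forces the sum to be at least $9/10$, a contradiction. As $\alpha/2\ge cr_n$, the theorem follows.
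\end{proof}

Under a perimeter bound, the sample size needed for accuracy $\epsilon$ is thus of exact order $\epsilon^{-\max\{2,(d+2)/2\}}$, and the parametric rate holds uniformly if and only if $d\le2$. The domains in the lower bound are finite unions of boxes. For $d\ge3$, the pointwise nature of Theorems \ref{thm:first} and \ref{thm:main} is therefore unavoidable, even among such domains with bounded perimeter.

\section{Truncated product distributions}\label{sec:products}

Let $\mathcal{X}\subset\R^d$ be a product of open intervals, and let $T:\mathcal{X}\to\R^q$ be real analytic, with $1,T_1,\ldots,T_q$ linearly independent. Let $\Theta$ be the interior of the set of $\theta$ for which $\int_{\mathcal{X}}e^{\langle\theta,T\rangle}dx<\infty$. We consider densities proportional to $e^{\langle\theta_0,T\rangle}\one_K$, where $\theta_0\in\Theta$ and $K\subset\mathcal{X}$ is unknown. The estimators are defined as before, except that all cubes, including the window $U$, must have closure in $\mathcal{X}$.

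\begin{Theorem}
Theorems \ref{thm:first}, \ref{thm:main} and \ref{thm:pairs} hold in this setting.
\end{Theorem}

\begin{proof}
A non-zero analytic function on the connected open set $\mathcal{X}$ vanishes only on a null set, which gives (Z1). Since $\Theta$ is open, $\|T\|$ has an exponential moment under $\varphi\,dx$ on $\mathcal{X}$, which gives (Z2). The function $\theta\mapsto\int_{\mathcal{X}}e^{\langle\theta,T\rangle}dx$ is bounded on compact subsets of $\Theta$. Finally, all sufficiently small cubes near an interior point of $K$ have closure in $\mathcal{X}$. The three proofs use nothing else about the model.
\end{proof}

This covers both product examples of \cite{fgs}. For the product of $N(\mu,\sigma^2)$ and $\Gamma(\alpha,\beta)$ on $\R\times(0,\infty)$, take
\[
T(x)=(x_1,\,x_1^2,\,\log x_2,\,x_2),\qquad\theta=\Big(\frac\mu{\sigma^2},\,-\frac1{2\sigma^2},\,\alpha-1,\,-\beta\Big).
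\]
For the product of $N(\mu,\sigma^2)$ and $\mathrm{Beta}(\alpha,\beta)$ on $\R\times(0,1)$, take
\[
T(x)=(x_1,\,x_1^2,\,\log x_2,\,\log(1-x_2)),\qquad\theta=\Big(\frac\mu{\sigma^2},\,-\frac1{2\sigma^2},\,\alpha-1,\,\beta-1\Big).
\]
In both cases the averages $z_Q$ are elementary, so the estimator \eqref{step} remains explicit. The domains considered in \cite{fgs} are discs intersected with $\mathcal{X}$, and so are convex. On them, $\hat\theta_n^0$ is efficient along the full sequence of sample sizes, without using the centre or the radius of the disc. These are asymptotic statements; we have not studied the choice of $(j_n)$ in finite samples.

\end{document}
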